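# A Converse to Cover Bounds for Sums of Dependent Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependent random variables satisfy Hoeffding's inequality, up to a constant factor, if they can be covered by a few independent sets. We ask whether concentration in turn forces such a cover, and show that it does once independence is relaxed to the soft covers of Lampert, Ralaivola and Zimin. If variables of entropy at most $h$ satisfy Hoeffding's inequality up to a factor $K$, they can be arranged in $\lceil Kh/\varepsilon^2\rceil$ sequences so that every variable is $\varepsilon$-independent of its entire past. The bound does not depend on the number of variables and has the optimal order in $K$, $h$ and $\varepsilon$. If each variable must be nearly independent of its past and future together, logarithmically many sequences are sufficient and can be necessary. We also give an optimal version for sub-Gaussian vectors and applications to negative dependence and lattice models.

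**Keywords:** concentration inequalities, dependent data, soft covers, paving.

## 1. Introduction

Let $\mathcal A=\{X_1,\dots,X_n\}$ be a family of random variables, each taking finitely many values. We say that $\mathcal A$ has *Hoeffding factor* $K>0$ if, for all real functions $f_1,\dots,f_n$,

$$
\log \mathbb E\exp\Big(\sum_{i=1}^n \big(f_i(X_i)-\mathbb Ef_i(X_i)\big)\Big)\le \frac K8\sum_{i=1}^n(\max f_i-\min f_i)^2. \tag{1}
$$

For $[0,1]$-valued functions, this bounds the probability that the average exceeds its mean by $t$ by $\exp(-2nt^2/K)$. Independent variables have factor $1$ [13]. Janson [14] showed that one can always take $K=\chi(\mathcal A)$, the smallest number of independent subfamilies that cover $\mathcal A$.

The literal converse is false. There are arbitrarily large families of random signs with factor $2$ in which no two variables are independent (Lemma 4). However, the pairwise dependencies in these examples are weak. Lampert, Ralaivola and Zimin [15] introduced a quantity that discounts weak dependencies, the soft cover number $\chi_\gamma(\mathcal A)$, and derived tail bounds from it. Their definition allows one to ask the reverse question: *does concentration force a small soft cover?*

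The answer is yes. If every $X_i$ has entropy at most $h$, then (1) implies, for all $\gamma>0$,

$$
\chi_\gamma(\mathcal A)\le\Big\lceil \frac{Kh}{4\gamma^2}\Big\rceil. \tag{2}
$$

This follows from our main result, Theorem 1 (Paving Theorem), which controls each variable individually. It also shows that altering each variable with probability at most $\varepsilon$ gives a family with $\chi\le\lceil Kh/\varepsilon^2\rceil$. Thus, for variables of bounded entropy, Janson's condition is necessary for (1) up to a small perturbation. Both bounds have the optimal order in all three parameters.

In [15], soft covers are obtained by coloring a thresholded dependency graph. We show that this route cannot give (2): under (1), the coloring number is $O(\log n)$, and this order is attained.

Section 2 discusses earlier work, and Section 3 proves the Paving Theorem. Section 4 derives the bounds on covers, a characterization of families with small soft covers, and a matching lower bound. Section 5 treats sub-Gaussian vectors and thresholded graphs, and Section 6 gives applications. The constructions for the lower bounds are in the appendix.

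## 2. Related work

Work on covers [14, 15, 21] passes from independence to concentration. Two lines of research go in the direction that we take.

The first concerns partitions of special families. Marcus, Spielman and Srivastava [18] proved that a matrix with zero diagonal can be paved by boundedly many principal submatrices of relative norm $\varepsilon$, and $O(\varepsilon^{-2})$ of them suffice [22]. The closest result to ours is due to Alishahi and Barzegar [3, Theorem 1.5]. Using interlacing polynomials, they split any strongly Rayleigh process into boundedly many parts whose entropy per site is close to that of independent variables. We assume only concentration and control every site; Section 6.1 gives the comparison. In harmonic analysis, Sidon sets of nontrivial characters in groups of bounded torsion are finite unions of quasi-independent sets [17, 16]. Those results use the group structure.

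The second line concerns typical or conditional behavior. Arnese and Lacker [4] show that, under a variance inequality for additive functions, most marginals of dimension up to about $2\log n/\log\log n$ are close to product measures. Austin [5] represents measures as mixtures of near-product measures. We instead partition all the variables and do not condition the law.

Our proof combines two known techniques. Lemma 1 is the usual duality between exponential moments and entropy [7, 9, 23]. Lemma 2 follows the scheme of Aharoni and Haxell [2], Meshulam [19], and Aharoni and Berger [1], in which a domination condition gives topological connectivity and connectivity gives a coloring. To our knowledge, the theorems of Sections 3–5 are new.

## 3. Paving Theorem

Logarithms are natural, $H$ denotes entropy, $I$ denotes mutual information, and $X_S=(X_i)_{i\in S}$. Outside the statements about sub-Gaussian vectors, each $X_i$ takes finitely many values and $h>0$ is an upper bound on all $H(X_i)$. We use the classical coefficients

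$$
\alpha(X|W)=\sup_{A,B}\big|\mathbb P[X\in A,W\in B]-\mathbb P[X\in A]\mathbb P[W\in B]\big|,
$$

$$
\beta(X|W)=\mathbb E\, d_{TV}\big(\mathrm{Law}(X|W),\mathrm{Law}(X)\big).
$$

Like mutual information, they cannot increase when $W$ is replaced by a function of $W$. If $X$ takes at most $q$ values, then

$$
2\alpha(X|W)\le\beta(X|W)\le q\,\alpha(X|W). \tag{3}
$$

Both inequalities follow from the identity $2\alpha(X|W)=\max_A\mathbb E\big|\mathbb P[X\in A|W]-\mathbb P[X\in A]\big|$.

**Definition 1 (Hölder exponent).** The family $\mathcal A$ has *Hölder exponent* $p\ge1$ if $\mathbb E\prod_i g_i(X_i)\le\prod_i\|g_i(X_i)\|_p$ for all nonnegative functions $g_i$.

Hölder exponent $p$ implies Hoeffding factor $p$: take $g_i=e^{f_i}$ and apply Hoeffding's lemma. By Hölder's inequality, every family has exponent $\chi(\mathcal A)$.

**Definition 2 (Paving).** A *paving* is a partition of $[n]$ into linearly ordered classes. We write $P(i)$ for the set of elements that precede $i$ in its class. It is an *$\varepsilon$-paving* of $\mathcal A$ if $\beta(X_i|X_{P(i)})\le\varepsilon$ for every $i$.

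**Theorem 1 (Paving Theorem).** *Let $\varepsilon,\delta>0$.*

1. *If $\mathcal A$ has Hoeffding factor $K$, it has an $\varepsilon$-paving with at most $\lceil Kh/\varepsilon^2\rceil$ classes.*
2. *If $\mathcal A$ has Hölder exponent $p$, there is a paving with at most $\lceil 2ph/\delta\rceil$ classes such that $I(X_i;X_{P(i)})\le\delta$ for every $i$.*

The first step is that, under concentration, a little information can help to predict only a few variables.

**Lemma 1.** *Let $W$ be any discrete random variable.*

1. *If $\mathcal A$ has Hoeffding factor $K$, then $\sum_i\beta(X_i|W)^2\le \frac K2H(W)$.*
2. *If $\mathcal A$ has Hölder exponent $p$, then $\sum_iI(X_i;W)\le pH(W)$.*
3. *If a random vector $X\in\mathbb R^n$ satisfies $\mathbb Ee^{\langle\theta,X\rangle}\le e^{|\theta|^2/2}$ for all $\theta$, then $\sum_i\|\mathbb E[X_i|W]\|_2^2\le2H(W)$.*

*Proof.* Fix an event $B=\{W=w\}$ of positive probability and put $\ell=-\log\mathbb P[B]$. Jensen's inequality gives, for a random variable $F$,

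$$
\mathbb E[F|B]\le\log\mathbb E[e^F|B]\le\log\mathbb Ee^F+\ell. \tag{4}
$$

Let $\mu_i$ be the law of $X_i$, and $\nu_i$ its law given $B$.

For part 1, choose sets $A_i$ with $d_i:=d_{TV}(\nu_i,\mu_i)=\nu_i(A_i)-\mu_i(A_i)$. Take $F=\frac4K\sum_id_i(\mathbf 1_{A_i}(X_i)-\mu_i(A_i))$. Then (1) and (4) give $\frac4K\sum d_i^2\le\frac2K\sum d_i^2+\ell$, so $\sum d_i^2\le K\ell/2$.

For part 2, take $e^F=\prod_i(\nu_i(X_i)/\mu_i(X_i))^{1/p}$. Then $\mathbb Ee^F\le1$, so $\sum_i\mathrm{KL}(\nu_i\|\mu_i)\le p\ell$.

For part 3, take $F=\langle\theta,X\rangle$ with $\theta=\mathbb E[X|B]$. This gives $|\theta|^2\le2\ell$.

In each case we average over $w$, using Jensen's inequality once more in part 1. ∎

It remains to place every variable in a class. A random partition fails even for a long list of independent signs in which each sign appears twice, since it is likely to put some twins together. A greedy procedure can reach a variable that is already predictable from every class. The next lemma avoids both problems.

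**Lemma 2.** *Let $N:2^{[n]}\to2^{[n]}$ be monotone under inclusion, and suppose that $|N(S)|\le D|S|$ for all $S$, where $D>0$. Then there is a paving with at most $m=\lceil2D\rceil$ classes such that $i\notin N(P(i))$ for every $i$.*

*Proof.* Call a set *free* if it can be ordered so that no element belongs to the image under $N$ of its set of predecessors. By monotonicity, subsets of free sets are free. Singletons are free because $N(\emptyset)=\emptyset$. Moreover,

$$
\sigma\subseteq S\text{ is free and }v\notin N(S)\quad\Longrightarrow\quad\sigma\cup\{v\}\text{ is free}, \tag{5}
$$

since $v$ either lies in $\sigma$ already or can be placed last.

For $T\subseteq[n]\times[m]$, put $T_c=\{i:(i,c)\in T\}$. Let $\Delta$ be the simplicial complex of those $T$ for which every $T_c$ is free. For nonempty $U\subseteq[n]$, let $\Delta_U$ be the subcomplex induced on $U\times[m]$.

We claim that $\Delta_U$ is $(|U|-2)$-connected. For $|U|=1$, this says only that it is nonempty. Otherwise, take $T\subseteq U\times[m]$ with $|T|\le2|U|-2$. Then

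$$
\sum_{c=1}^m|N(T_c)|\le D|T|<m|U|,
$$

so some $(v,c)\in U\times[m]$ satisfies $v\notin N(T_c)$. By (5), adding $(v,c)$ to any face contained in $T$ gives a face. Theorem B in the appendix, with $k=|U|-2$, now proves the claim.

By the topological Hall theorem (Theorem A), $\Delta$ has a face $T$ with exactly one vertex in each set $\{i\}\times[m]$. The free sets $T_1,\dots,T_m$ form the required paving. ∎

*Proof of Theorem 1.* Define the monotone map

$$
N_\varepsilon(S)=\{i:\beta(X_i|X_S)>\varepsilon\}. \tag{6}
$$

Since $H(X_S)\le h|S|$, Lemma 1 gives

$$
|N_\varepsilon(S)|\le\frac{Kh}{2\varepsilon^2}|S|. \tag{7}
$$

Lemma 2 proves part 1. For part 2, use $N(S)=\{i:I(X_i;X_S)>\delta\}$, which satisfies $|N(S)|\le ph|S|/\delta$. ∎

For linear forms of a uniform vector over a finite field, independence is linear independence, and the size of the smallest cover is given by the matroid covering theorem [11]. Theorem 1 is an approximate counterpart for arbitrary joint laws.

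## 4. Covering results

### 4.1 Soft covers and proper covers

We recall the definitions from [15]. The *$\alpha$-separation* of a set $\mathcal I$ of $k$ indices is

$$
\vec\alpha(\mathcal I)=\min\frac1k\sum_{j=1}^{k-1}\alpha(X_{i_j}|X_{i_{j+1}},\dots,X_{i_k}),
$$

with the minimum over all orderings $i_1,\dots,i_k$ of $\mathcal I$. The set is *$\gamma$-independent* if $\vec\alpha(\mathcal I)\le\gamma$. The number $\chi_\gamma(\mathcal A)$ is the least number of such sets that cover $[n]$, and $\chi_\gamma^\star(\mathcal A)$ is its fractional version.

**Definition 3.** An *$\varepsilon$-copy* of $\mathcal A$ is a family $\mathcal A^\star=\{X_1^\star,\dots,X_n^\star\}$, on an extension of the probability space, such that each $X_i^\star$ has the law of $X_i$ and $\mathbb P[X_i^\star\ne X_i]\le\varepsilon$.

**Theorem 2.** *Let $\mathcal A$ have Hoeffding factor $K$, and let $\gamma,\varepsilon>0$.*

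1. *There is a partition of $[n]$ into at most $\lceil Kh/(4\gamma^2)\rceil$ classes such that every nonempty subset of every class is $\gamma$-independent. In particular, (2) holds.*
2. *There is an $\varepsilon$-copy with $\chi(\mathcal A^\star)\le\lceil Kh/\varepsilon^2\rceil$.*

We use the standard sequential coupling, which goes back to Berbee [6].

**Lemma 3.** *For any paving, there are variables $X_i^\star$ with the laws of the $X_i$ that are independent within each class and satisfy $\mathbb P[X_i^\star\ne X_i]=\beta(X_i|X_{P(i)})$.*

*Proof.* Let the $U_i$ be uniform variables, independent of each other and of $\mathcal A$. Construct $X_i^\star$ from $(X_{P(i)},X_i,U_i)$ so that, given $X_{P(i)}$, the pair $(X_i,X_i^\star)$ is a maximal coupling of the conditional and unconditional laws of $X_i$. Then $X_i^\star$ is independent of $(X_{P(i)},U_{P(i)})$, which determines all earlier copies in its class. ∎

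*Proof of Theorem 2.* For part 1, take the $2\gamma$-paving from Theorem 1. List a subset of a class in decreasing order. By (3), each term in the definition of $\vec\alpha$ is at most $\gamma$. For part 2, apply Lemma 3 to the $\varepsilon$-paving. ∎

### 4.2 A characterization

A small soft cover need not give (1) exactly, because the variables may be strongly dependent on a rare event. Allowing for perturbations turns the converse into an equivalence. Condition (e) below is a uniform law of large numbers for finite function classes.

**Theorem 3.** *Let $\mathfrak A$ be a collection of finite families whose variables take at most $q\ge2$ values each. The following are equivalent, where all constants are uniform over $\mathcal A\in\mathfrak A$.*

- *(a) For every $\gamma>0$, $\chi_\gamma$ is bounded on all subfamilies of $\mathcal A$.*
- *(b) For every $\varepsilon>0$, $\mathcal A$ has an $\varepsilon$-paving with boundedly many classes.*
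- *(c) For every $\varepsilon>0$, $\mathcal A$ has an $\varepsilon$-copy with bounded $\chi$.*
- *(d) For every $\varepsilon>0$, $\mathcal A$ has an $\varepsilon$-copy with bounded Hoeffding factor.*
- *(e) For every $\varepsilon>0$ there is $D>0$ with the following property. If $\emptyset\ne J\subseteq[n]$ and $\mathcal F$ is a finite set of tuples $(f_i)_{i\in J}$ of $[0,1]$-valued functions with $|J|\ge D\log|\mathcal F|$, then*

$$
\mathbb E\max_{f\in\mathcal F}\frac1{|J|}\sum_{i\in J}\big(f_i(X_i)-\mathbb Ef_i(X_i)\big)\le\varepsilon. \tag{8}
$$

*Proof.* The proof of Theorem 2 shows that (b) implies (a) and (c). Janson's bound shows that (c) implies (d).

*(d) implies (e).* Take an $\varepsilon/2$-copy with factor $K$. Passing to the copy changes the left side of (8) by at most $\varepsilon/2$. For the copy, the maximal inequality for sub-Gaussian variables bounds it by $\sqrt{K\log|\mathcal F|/(2|J|)}$. Hence $D=2K/\varepsilon^2$ works.

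*(e) implies (b).* Suppose that $J=N_\varepsilon(S)$ is nonempty. For each value $w$ of $X_S$ and each $i\in J$, let $f_i^w$ be the indicator of $\{x:\mathbb P[X_i=x|X_S=w]>\mathbb P[X_i=x]\}$. The class $\mathcal F=\{f^w\}$ has at most $q^{|S|}$ members. Choosing $w=X_S$ shows that the left side of (8) is at least $|J|^{-1}\sum_{i\in J}\beta(X_i|X_S)>\varepsilon$. Therefore $|N_\varepsilon(S)|\le D|S|\log q$, and Lemma 2 applies.

*(a) implies (b).* Let $m$ be the bound in (a) for $\gamma=\varepsilon/(2q)$. If $N_\varepsilon(S)$ is nonempty, it contains a $\gamma$-independent set $\mathcal I$ of size at least $|N_\varepsilon(S)|/m$. By (3) and Lemma 3, there are independent copies $X_i^\star$, $i\in\mathcal I$, for which the average of $\mathbb P[X_i^\star\ne X_i]$ is at most $\varepsilon/2$. For $i\in\mathcal I$, the triangle inequality gives

$$
\varepsilon<\beta(X_i|X_S)\le\beta(X_i^\star|X_S)+\mathbb P[X_i^\star\ne X_i].
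$$

Average over $\mathcal I$ and apply Lemma 1 to the copies, with $K=1$. This gives $\varepsilon/2<\sqrt{|S|\log q/(2|\mathcal I|)}$. Hence $|N_\varepsilon(S)|\le2m\varepsilon^{-2}|S|\log q$, and Lemma 2 applies again. ∎

### 4.3 Lower bound

The bounds above cannot be improved, even if one passes to fractional covers or asks only for weak dependence of pairs.

**Theorem 4.** *Let $K$ be a positive even integer, let $h=L\log2$ for a positive integer $L$, and let $0<\gamma\le1/36$. There is a family $\mathcal A$ of*

$$
n\ge\frac{Kh}{3600\gamma^2}
$$

*variables of entropy $h$, with Hölder exponent $K$, such that $\alpha(X_i|X_j)>2\gamma$ for all $i\ne j$. Consequently, $\chi_\gamma(\mathcal A)=\chi_\gamma^\star(\mathcal A)=n$, and every $\gamma$-copy has $\chi(\mathcal A^\star)=n$.*

The construction is in the appendix. By (3) and Pinsker's inequality, the same family has $I(X_i;X_j)>32\gamma^2$ for $i\ne j$. Thus both parts of Theorem 1 have the optimal order.

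## 5. Other consequences of the paving argument

### 5.1 Sub-Gaussian vectors

Call a random vector $X\in\mathbb R^n$ *sub-Gaussian* if $\mathbb Ee^{\langle\theta,X\rangle}\le e^{|\theta|^2/2}$ for all $\theta$. This assumption concerns only linear sums and puts no bound on the entropy. In this setting, martingale differences take the place of independent variables.

**Theorem 5.** *Let $X$ be sub-Gaussian and $0<\varepsilon\le1/2$. There are a random vector $Y$ and a paving with at most $\lceil16\varepsilon^{-2}\log(9/\varepsilon)\rceil$ classes such that, for every $i$,*

$$
\|X_i-Y_i\|_2\le\varepsilon\qquad\text{and}\qquad\mathbb E[Y_i|Y_{P(i)}]=0.
$$

*Conversely, for each $\varepsilon\le1/27$, some sub-Gaussian vector with coordinates in $[-1,1]$ requires at least $c\,\varepsilon^{-2}\log(1/\varepsilon)$ classes, where $c>0$ is an absolute constant.*

The logarithm, which does not occur in matrix paving [22], is therefore necessary here.

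*Proof of the upper bound.* Let $Q_i$ be an integer nearest to $X_i/\varepsilon$, and put $R_i=X_i-\varepsilon Q_i$, so that $|R_i|\le\varepsilon/2$. Since $\mathbb EX_i^2\le1$, we have $\mathbb E|Q_i|\le1/\varepsilon+1/2$. Comparison with the distribution on $\mathbb Z$ proportional to $e^{-\varepsilon|k|}$ gives

$$
H(Q_i)\le\varepsilon\,\mathbb E|Q_i|+\log\coth(\varepsilon/2)\le1+\varepsilon/2+\log(1+2/\varepsilon)\le\log(9/\varepsilon).
$$

The map $N(S)=\{i:\|\mathbb E[X_i|Q_S]\|_2>\varepsilon/2\}$ is monotone. By Lemma 1, $|N(S)|\le8\varepsilon^{-2}\log(9/\varepsilon)|S|$. Take the paving from Lemma 2 and set

$$
Y_i=\varepsilon Q_i-\mathbb E[\varepsilon Q_i|Q_{P(i)}].
$$

Since $Y_{P(i)}$ is a function of $Q_{P(i)}$, we get $\mathbb E[Y_i|Y_{P(i)}]=0$. Finally,

$$
X_i-Y_i=\big(R_i-\mathbb E[R_i|Q_{P(i)}]\big)+\mathbb E[X_i|Q_{P(i)}],
$$

and both terms have $L_2$-norm at most $\varepsilon/2$. ∎

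The lower bound is proved in the appendix.

### 5.2 Thresholded dependency graphs

Following [15], a *thresholded dependency graph* is a graph on $[n]$ such that $\alpha(X_i|X_S)\le\gamma$ whenever $S\subseteq[n]\setminus\{i\}$ contains no neighbor of $i$. Let $\chi_\gamma^{\mathrm{gr}}(\mathcal A)$ be the smallest chromatic number of such a graph. Equivalently, it is the least number of classes in a partition such that

$$
\alpha(X_i|X_{\mathcal I\setminus\{i\}})\le\gamma\quad\text{for every class }\mathcal I\text{ and every }i\in\mathcal I. \tag{9}
$$

Indeed, color classes satisfy (9), and a partition satisfying (9) defines a suitable complete multipartite graph. Clearly $\chi_\gamma\le\chi_\gamma^{\mathrm{gr}}$. The next theorem shows that the ordering in the definition of $\alpha$-separation is essential for a bound that does not depend on $n$.

**Theorem 6.** *Let $0<\gamma<1/4$. If $\mathcal A$ has Hoeffding factor $K$, then*

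$$
\chi_\gamma^{\mathrm{gr}}(\mathcal A)\le4\Big\lceil\frac{Kh}{8\gamma^2}\Big\rceil\log n+1.
$$

*Conversely, there is $c_\gamma>0$ such that, for every $n$, some family of $n$ uniform signs with Hölder exponent $3/2$ has $\chi_\gamma^{\mathrm{gr}}\ge c_\gamma\log n$.*

*Proof of the upper bound.* Put $D=\lceil Kh/(8\gamma^2)\rceil$ and $N=N_{2\gamma}$. By (7), $|N(S)|\le D|S|$. Given $U\subseteq[n]$, form $R$ by keeping each element of $U$ independently with probability $r=1/(2D)$. Then delete from $R$ all $i$ with $i\in N(R\setminus\{i\})$. By (3) and monotonicity, the remaining set satisfies (9). The expected number of deletions is

$$
r\sum_{i\in U}\mathbb P[i\in N(R\setminus\{i\})]\le r\,\mathbb E|N(R)|\le r^2D|U|.
$$

So $U$ contains a set satisfying (9) of size at least $(r-r^2D)|U|=|U|/(4D)$. After $t$ such sets have been removed in turn, at most $ne^{-t/(4D)}$ indices remain. ∎

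The lower bound is proved in the appendix. We do not determine the optimal dependence on $\gamma$ in this theorem.

## 6. Applications

### 6.1 Negatively dependent variables

Variables $X_i\in\{0,1\}$ are *negatively cylinder dependent* if

$$
\mathbb P[X_i=x\text{ for all }i\in S]\le\prod_{i\in S}\mathbb P[X_i=x]
$$

for all $S\subseteq[n]$ and $x\in\{0,1\}$. This includes negatively associated variables, and hence strongly Rayleigh processes [8].

**Corollary 1.** *For every $\delta>0$, such a family has a paving with at most $\lceil4\log2/\delta\rceil$ classes in which $I(X_i;X_{P(i)})\le\delta$ for all $i$. In particular, every subset $J$ of a class satisfies*

$$
0\le\sum_{i\in J}H(X_i)-H(X_J)\le\delta|J|. \tag{10}
$$

*Proof.* If $g_i\ge0$, then $g_i(X_i)^2$ has the form $a_i+b_iX_i$ or $a_i+b_i(1-X_i)$, with $a_i,b_i\ge0$. Split the indices into two groups accordingly. Expanding the product within a group gives $\mathbb E\prod g_i(X_i)^2\le\prod\mathbb Eg_i(X_i)^2$. By the Cauchy–Schwarz inequality, the whole family has Hölder exponent $2$. Now apply Theorem 1 and the chain rule for entropy. ∎

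Theorem 1.5 of [3] gives (10) for strongly Rayleigh processes and for $J$ a whole class, with a number of classes that depends only on $\delta$. Corollary 1 has a weaker hypothesis and holds for all subsets of the classes.

### 6.2 Lattice models

Consider a ferromagnetic Ising model on an arbitrary finite graph, with $\mathbb P[\sigma]\propto\exp(\sum_{i<j}J_{ij}\sigma_i\sigma_j)$ and $J_{ij}\ge0$. Let $s=\max_i\sum_j\mathbb E[\sigma_i\sigma_j]$ be its susceptibility.

**Corollary 2.** *For every $\varepsilon>0$, the spins have an $\varepsilon$-copy that is a union of at most $\lceil s\log2/\varepsilon^2\rceil$ families of independent uniform signs.*

*Proof.* Newman's inequality [20] states that $\mathbb Ee^{\langle\theta,\sigma\rangle}\le\exp(\frac12\mathbb E\langle\theta,\sigma\rangle^2)$ when all $\theta_i\ge0$. By Griffiths' first inequality, every product of spins has nonnegative expectation. In particular, the covariance matrix has norm at most $s$. Expanding $\prod_i(\cosh\theta_i+\sigma_i\sinh\theta_i)$ also shows that replacing each $\theta_i$ by $|\theta_i|$ cannot decrease $\mathbb Ee^{\langle\theta,\sigma\rangle}$.

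Hence $\mathbb Ee^{\langle\theta,\sigma\rangle}\le e^{s|\theta|^2/2}$ for all $\theta$. Every function of a spin is affine, so this is (1) with $K=s$, and Theorem 2 applies. ∎

The corollary needs no assumption on the geometry of the graph or on the decay of higher-order correlations.

## 7. Appendix

We use three known results. A complex is $(-1)$-connected if it is nonempty.

**Theorem A** (topological Hall theorem [2, 19]; see also [1]). *Let $V_1,\dots,V_n$ partition the vertices of a finite simplicial complex. Suppose that, for every nonempty $U\subseteq[n]$, the subcomplex induced on $\bigcup_{i\in U}V_i$ is $(|U|-2)$-connected. Then some face has exactly one vertex in each $V_i$.*

**Theorem B** (Barmak [12, Theorem 6.4]). *Let $k\ge0$. Suppose that, for every set $T$ of at most $2k+2$ vertices of a simplicial complex, there is a vertex $v$ such that $\sigma\cup\{v\}$ is a face for every face $\sigma\subseteq T$. Then the complex is $k$-connected.*

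**Theorem C** ([10, Theorem 1]). *Let $G$ be a centered Gaussian vector with unit variances and covariance $\Sigma\preceq p\,\mathrm{Id}$. Then $\mathbb E\prod_ig_i(G_i)\le\prod_i\|g_i(G_i)\|_p$ for all nonnegative measurable $g_i$.*

For such a vector we also use Sheppard's formula, $\mathbb E[\operatorname{sign}G_u\operatorname{sign}G_v]=\frac2\pi\arcsin\Sigma_{uv}$. For any $\pm1$-valued variables $\xi,\eta$, we have $\alpha(\xi|\eta)=|\mathrm{Cov}(\xi,\eta)|/4$.

**Lemma 4.** *If $d\ge1$ is a power of two, there are uniform signs $Z_1,\dots,Z_{2d}$ with Hölder exponent $2$ such that $|\mathbb EZ_sZ_t|=\kappa\ge1/(\pi\sqrt{2d})$ for all $s\ne t$.*

*Proof.* Let $M$ be the symmetric Sylvester–Hadamard matrix of order $2d$, with its diagonal replaced by zeros. Then $\|M\|\le\sqrt{2d}+1\le2\sqrt{2d}$. Hence $\Sigma=\mathrm{Id}+M/(2\sqrt{2d})$ satisfies $0\preceq\Sigma\preceq2\,\mathrm{Id}$. Take the signs of a centered Gaussian vector with this covariance, and apply Theorem C and Sheppard's formula. ∎

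*Proof of Theorem 4.* We first note two properties of Hölder exponents.

- If $(Y_i)$ and $(Y_i')$ are independent families with exponent $p$, then the family of pairs $(Y_i,Y_i')$ has exponent $p$. To see this, apply the inequality first in $Y$ with $Y'$ fixed, and then in $Y'$.
- Repeating each variable $r$ times turns exponent $p$ into exponent $rp$, since $\|g_1\cdots g_r\|_p\le\prod_c\|g_c\|_{rp}$.

Let $d$ be the largest power of two that is at most $(36\gamma)^{-2}$. Then $\kappa\ge36\gamma/(\pi\sqrt2)>8\gamma$.

For each set $\{a,b\}\subseteq[L]$, with $a=b$ allowed, take an independent copy $Z^{\{a,b\}}$ of the vector from Lemma 4. Index its coordinates by $\{a,b\}\times[d]$, discarding half of them if $a=b$. For $(a,s)\in[L]\times[d]$, define

$$
X_{a,s}=\big(Z^{\{a,b\}}_{a,s}\big)_{b\in[L]}.
$$

Each $X_{a,s}$ is uniform on $\{\pm1\}^L$, so its entropy is $h$. The family has exponent $2$ by the first property, where a vector $Z^{\{a,b\}}$ is regarded as constant at the indices it does not use.

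Repeat each variable $K/2$ times. The resulting family has exponent $K$, and its size is

$$
n=\frac{KLd}2\ge\frac{Kh}{4\cdot36^2\,\gamma^2\log2}\ge\frac{Kh}{3600\gamma^2}.
$$

Any two of its members are either equal or contain distinct coordinates of one vector $Z^{\{a,b\}}$. In both cases their $\alpha$-dependence is at least $\kappa/4>2\gamma$.

Consequently, every set of $k\ge2$ indices has $\vec\alpha>2\gamma(k-1)/k\ge\gamma$. Finally, if two members of a $\gamma$-copy were independent, the corresponding original variables would have $\alpha$-dependence at most $2\gamma$. ∎

*Proof of the lower bound in Theorem 5.* Put $L=\lfloor\log_{16}(1/\varepsilon)\rfloor\ge1$, and let $d$ be the largest power of two that is at most $(27\varepsilon)^{-2}$. Then $\kappa/2>3\varepsilon$. Take independent copies $Z^b$, $b\in\mathbb Z/L\mathbb Z$, of the vector from Lemma 4. For $a\in\mathbb Z/L\mathbb Z$ and $s\in[d]$, set

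$$
X_{a,s}=\frac12\Big(Z_s^a+\sum_{k=1}^{L-1}4^{-k}Z_{d+s}^{a+k}\Big).
$$

We call the $L$ signs in this sum the *digits* of $X_{a,s}$.

For fixed $k$, the vector $V^k$ of all $k$-th digits consists of independent blocks with Hoeffding factor $2$. Hence $\mathbb Ee^{\langle\theta,V^k\rangle}\le e^{|\theta|^2}$. The vector $X$ is a combination of the $V^k$ with positive weights of sum at most $2/3$. So $|X_{a,s}|\le2/3$, and convexity gives $\mathbb Ee^{\langle\theta,X\rangle}\le e^{4|\theta|^2/9}$. Thus $X$ is sub-Gaussian.

Let $Y$ be any vector with $\|X_i-Y_i\|_2\le\varepsilon$ for all $i$. Different digit strings give values at distance at least $\frac23\,4^{-(L-1)}>2\cdot4^{-L}$. By Chebyshev's inequality, rounding $Y_i$ to the nearest such value recovers all digits of $X_i$, except with probability at most $16^L\varepsilon^2\le\varepsilon$.

Fix distinct indices $i=(a,s)$ and $j=(b,t)$. Exactly one digit $\xi$ of $X_i$ comes from $Z^b$. The only digit of $X_j$ that comes from $Z^b$ is $Z^b_t$, and it is a different coordinate. Hence $|\mathbb E\xi X_j|=\kappa/2>3\varepsilon$. Let $\hat\xi\in\{\pm1\}$ be the estimate of $\xi$ obtained by rounding $Y_i$. Then

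$$
|\mathbb E\hat\xi Y_j-\mathbb E\xi X_j|\le\mathbb E|Y_j-X_j|+\tfrac43\,\mathbb P[\hat\xi\ne\xi]<3\varepsilon.
$$

It follows that $\mathbb E\hat\xi Y_j\ne0$, so $\mathbb E[Y_j|Y_i]$ does not vanish. Therefore $i$ cannot precede $j$ in a class. All classes are singletons, and there are $Ld\ge c\,\varepsilon^{-2}\log(1/\varepsilon)$ of them. ∎

The last construction needs a variance bound.

**Lemma 5.** *Let $G$ be a centered Gaussian vector with covariance between $\frac12\mathrm{Id}$ and $\frac32\mathrm{Id}$, and let $Z_u=\operatorname{sign}G_u$. If $B$ is symmetric with zero diagonal, then $\mathrm{Var}(Z^\top BZ)\le14\|B\|_F^2$.*

*Proof.* Write $G=G'+\xi/\sqrt2$, where $\xi$ is standard Gaussian and $G'$ is an independent centered Gaussian vector with covariance at most $\mathrm{Id}$. Given $G'$, the $Z_u$ are independent with means $m_u=\operatorname{erf}(G'_u)$. Expanding $Z$ around $m$ gives

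$$
\mathbb E[Z^\top BZ|G']=m^\top Bm,\qquad\mathrm{Var}(Z^\top BZ|G')\le4|Bm|^2+2\|B\|_F^2.
$$

We have $\mathbb Em=0$ and $|\operatorname{erf}'|\le2/\sqrt\pi$. Apply the Gaussian Poincaré inequality to $m^\top Bm$ and to each coordinate of $Bm$:

$$
\mathrm{Var}(m^\top Bm)\le\frac{16}\pi\,\mathbb E|Bm|^2,\qquad\mathbb E|Bm|^2\le\frac4\pi\|B\|_F^2.
$$

The claim follows from $(4+16/\pi)(4/\pi)+2<14$. ∎

*Proof of the lower bound in Theorem 6.* We build levels of geometrically growing size. The values on earlier levels are hidden in the weak correlations of each later level.

Fix an integer $b>3\cdot10^5/(1/4-\gamma)$. Let $R\ge0$ be the largest integer with $b+\dots+b^R\le n$. Choose disjoint sets $V_1,\dots,V_R\subseteq[n]$ with $|V_l|=b^l$.

*Step 1: labels.* Fix $2\le l\le R$, and put $M=b^l$ and $U=V_1\cup\dots\cup V_{l-1}$, so that $|U|\le M$. We give each pair $\{u,v\}\subseteq V_l$ of distinct indices a sign $s_{uv}$ and a label $\phi(uv)\in U\cup\{0\}$. For $w\in\{\pm1\}^U$, put $w_0=1$. Let $A(w)$ be the symmetric matrix with zero diagonal and entries $s_{uv}w_{\phi(uv)}$. We require two properties.

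- (i) $\|A(w)\|\le8\sqrt M$ for every $w$.
- (ii) If $1\le j<l$, $i\in V_{l-j}$, and $S\subseteq V_l$ has size at least $2^{-j}M$, then at least $Mb/64$ pairs in $S$ have label $i$.

Choose all signs and labels independently. The signs are uniform, and a label equals a given $i\in V_{l-j}$ with probability $2^{-j}/|V_{l-j}|$. The remaining probability goes to the label $0$.

For fixed $w$, the entries of $A(w)$ above the diagonal are independent uniform signs. For a unit vector $x$, Hoeffding's inequality gives $\mathbb P[|x^\top A(w)x|>4\sqrt M]\le2e^{-4M}$. The norm of $A(w)$ is at most twice the maximum of $|x^\top A(w)x|$ over a $1/4$-net of the sphere, which can be chosen with at most $9^M$ points. Thus (i) fails with probability at most $2\cdot18^Me^{-4M}<1/2$.

In (ii), the number of pairs with label $i$ is binomial, with mean at least

$$
\frac{|S|^2}4\cdot\frac{2^{-j}b^j}M\ge\frac M4\Big(\frac b8\Big)^j\ge\frac{Mb}{32}.
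$$

By Chernoff's bound and a union bound over $i$ and $S$, (ii) fails with probability at most $M2^Me^{-Mb/256}<1/2$. We can therefore fix signs and labels that satisfy both properties, for each $l$.

*Step 2: the distribution.* On $V_1$, and outside all levels, take independent uniform signs. Generate the other levels in order. Given all values generated so far, with $X_U=w$, let $X_{V_l}$ be the vector of signs of a centered Gaussian vector with covariance

$$
\mathrm{Id}+\frac{A(w)}{16\sqrt M}.
$$

By (i), this matrix lies between $\frac12\mathrm{Id}$ and $\frac32\mathrm{Id}$. By Theorem C, the conditional law has Hölder exponent $3/2$. Its marginals are uniform, so the resulting bound does not depend on $w$. Integrating out the levels from last to first shows that the whole family has exponent $3/2$.

*Step 3: prediction.* Let $i$ and $S$ be as in (ii), and let $E$ be the set of pairs in $S$ with label $i$. Define

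$$
T=\sum_{\{u,v\}\in E}s_{uv}X_uX_v.
$$

Given $X_U=w$, the mean of $T$ is $w_i\rho|E|$, where

$$
\rho=\frac2\pi\arcsin\frac1{16\sqrt M}\ge\frac1{8\pi\sqrt M}.
$$

Lemma 5, with $\|B\|_F^2=|E|/2$, bounds the conditional variance of $T$ by $7|E|$. Let $\hat X=\operatorname{sign}T$, with $\operatorname{sign}0=1$. Chebyshev's inequality and (ii) give

$$
\mathbb P[\hat X\ne X_i]\le\frac7{\rho^2|E|}\le\frac{7\cdot64^2\pi^2}b<\frac{3\cdot10^5}b<\frac14-\gamma.
$$

Since $\hat X$ is a function of $X_S$ and $\mathbb EX_i=0$,

$$
\alpha(X_i|X_S)\ge\tfrac14\big(1-2\,\mathbb P[\hat X\ne X_i]\big)>\gamma. \tag{11}
$$

*Step 4: counting classes.* Give each element of $V_l$ weight $1/|V_l|$, and all other indices weight zero. The total weight is $R$. Let $\mathcal I$ be a class of positive weight that satisfies (9), and let $V_k$ be the first level it meets. By (11), $|\mathcal I\cap V_{k+j}|<2^{-j}|V_{k+j}|$ for every later level $V_{k+j}$. Hence $\mathcal I$ has weight at most $2$.

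It follows that $\chi_\gamma^{\mathrm{gr}}\ge\max(1,R/2)$. Since $n<2b^{R+1}$, this is at least $c_\gamma\log n$. ∎
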